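# Robust PCA via Minimum Ambiguity with Tight Approximation and Recovery Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust PCA (R-PCA) can tolerate a constant fraction of corrupted samples at nearly linear rank when the corruptions point in diverse directions. Zhang et al. (2015) measured this diversity through the spectral norm of the column-normalized corruption matrix, whose square we call the *ambiguity*, and assumed that it is small at the solution of Outlier Pursuit. This paper turns their assumption into an objective. For every data matrix and every $r$, we find in polynomial time a decomposition of rank at most $r$ whose ambiguity is within a factor $2+\varepsilon$ of the minimum. No incoherence, randomness, or increase of the rank is needed. We also prove that every factor below 2 is NP-hard. Equivalently, 2 is the approximation threshold for choosing $r$ common factors so as to minimize the largest eigenvalue of the residual correlation matrix. The same method recovers the underlying subspace when every sample is corrupted at its own unknown magnitude. It competes with all column weightings for which ambiguity times leverage is below 1. In sufficiently high ambient dimension, this threshold and the order of the error are tight on each instance.

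## Introduction

Let the columns of $M=L_0+S_0\in\mathbb R^{m\times n}$ be samples, where $L_0$ has rank $r$ and $S_0$ contains the corruptions. Outlier Pursuit (McCoy and Tropp 2011; Xu, Caramanis, and Sanghavi 2012) estimates the column space of $L_0$ by solving

$$\min_{L,S}\ \|L\|_*+\lambda\sum_j\|S_j\|,\quad\text{s.t. } M=L+S. \tag{1}$$

Against arbitrary corruptions, no method can tolerate more than $O(n/r)$ outliers. Zhang et al. (2015) passed this barrier with their ambiguity condition $\|\mathcal B(S)\|\le\sqrt{\log n}/4$, where $\mathcal B$ normalizes the nonzero columns. They obtained exact recovery with $\Theta(n)$ outliers at rank $\Theta(n/\log n)$.

Their result leaves two basic questions open. First, its conditions are imposed on matrices built from the solution of (1). If *some* decomposition of rank $r$ has small ambiguity, can one be found? Second, the ambiguity ignores the lengths of the columns, so it does not require any sample to be clean. What can be recovered when all samples are corrupted, at unknown and widely different magnitudes? We answer both questions with matching upper and lower bounds.

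### Related Work

**Robust subspace recovery.** Zhang, Lin, and Zhang (2016) extended the ambiguity condition to missing data, again at the solution of the program. Under additional noise $E$, Xu, Caramanis, and Sanghavi (2012) proved an error bound $O(\sqrt n\|E\|_F)$, which Cherapanamjeri, Jain, and Netrapalli (2017) improved to $O(\sqrt r\|E\|_F)$. Both allow $O(n/r)$ outliers. For noiseless inliers, Hardt and Moitra (2013) and Lerman and Zhang (2026) give sharp results at inlier fraction $r/m$. Lerman and Maunu (2018) survey the area.

**Unequal noise levels.** Hong et al. (2023) derived the optimal sample weights for PCA in terms of the noise variances. Landa et al. (2026) equalize unknown variances when the noise entries are independent and the rank is small. Our guarantee is deterministic and allows linear rank.

**Factor analysis.** Ambiguity 1 corresponds to writing a covariance matrix as diagonal plus low rank. This problem is NP-hard (Tunçel, Vavasis, and Xu 2022). Existing approaches use incoherence (Saunderson et al. 2012) or branch and bound (Bertsimas, Copenhaver, and Mazumder 2017). Bounded ambiguity is a scale-invariant form of the approximate factor model of Chamberlain and Rothschild (1983). We know of no earlier constant-factor approximation for minimizing it at a prescribed rank.

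**Techniques.** The closest algorithm to ours is the smart scaling of Kelner et al. (2024), designed for the Lasso. It shrinks diagonal scales while keeping them above the unknown true ones, and we borrow this idea. Counting factors from upper bounds on the residual variances goes back to Guttman (1954). Our scaling rule is a coordinatewise form of the regularized Tyler iteration (Sun, Babu, and Palomar 2014) and is related to leverage reweighting (Cohen et al. 2015). The analysis uses the variational form of the parallel sum (Anderson and Duffin 1969), and a log-determinant potential together with the matroid polytope, as in Hardt and Moitra (2013).

### Our Contributions

- We approximate the minimum ambiguity within a factor $2+\varepsilon$ for every input, without exceeding the prescribed rank. We prove that the constant 2 is optimal unless P = NP.
- We prove a recovery bound that holds for all sufficiently incoherent column weightings at once. The algorithm does not know the weights, the noise levels, or the outlier ratio. We give a matching lower bound for each instance with $m\ge n+2r$.

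Table 1: Main notations.

| Notation | Meaning |
|---|---|
| $M_j$, $M_J$ | Column $j$ of $M$; the columns indexed by $J$ |
| $\lVert\cdot\rVert$ | Euclidean norm or spectral norm |
| $\lVert M\rVert_{2,\infty}$ | Largest column norm |
| $\sigma_r(M)$ | The $r$th largest singular value |
| $\mathcal B(S)$ | $S$ with its nonzero columns normalized |
| $\operatorname{diag}(A)$ | Diagonal part of $A$ |
| $n_+(A)$ | Number of positive eigenvalues of $A$ |
| $\mathcal P_{\mathcal U}$ | Orthogonal projection onto $\mathcal U$ |
| $\operatorname{dist}(\mathcal U,\mathcal U_0)$ | $\lVert\mathcal P_{\mathcal U^\perp}\mathcal P_{\mathcal U_0}\rVert$ |

## Problem Setup

### Ambiguity of the Corruption Term

Write $\operatorname{amb}(S)=\|\mathcal B(S)\|^2$. This is the least $K\ge0$ such that

$$S^TS\preceq K\operatorname{diag}(S^TS). \tag{2}$$

For $S\ne0$, it lies between 1 and the number of nonzero columns. A *weighting* is a nonnegative diagonal matrix $W$. Inequality (2) implies $\|SW\|\le\sqrt K\|SW\|_{2,\infty}$ for every weighting.

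### Incoherence of the Low Rank Term

Let $P$ project onto the row space of $L$. The *leverage* of $L$ is $\operatorname{lev}(L)=\max_j\|Pe_j\|^2$. The usual column incoherence condition reads $\operatorname{lev}(L)\le\mu r/n$.

### Minimum Ambiguity Problem

**Definition 1.** A decomposition $M=L+S$ is *admissible* if $S^TS\preceq M^TM$. The minimum ambiguity problem is to compute

$$K_r(M)=\min\{\operatorname{amb}(S):\ M=L+S\text{ is admissible},\ \operatorname{rank}L\le r\}. \tag{3}$$

Admissibility says that subtracting $L$ lengthens no linear combination of the samples. Equivalently, $S=CM$ with $\|C\|\le1$. Every orthogonal residual $S=\mathcal P_{\mathcal U^\perp}M$ qualifies. The minimum is attained because the feasible set is compact and (2) is a closed condition.

Problem (3) is also a factor analysis problem for $\Sigma=M^TM$. The feasible Gram matrices $\Psi=S^TS$ are exactly those satisfying

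$$0\preceq\Psi\preceq\Sigma,\qquad\operatorname{rank}(\Sigma-\Psi)\le r.$$

In one direction, the form $\Sigma-\Psi\succeq0$ vanishes on $\ker L$. In the other, write $\Sigma-\Psi=M^TRM$ with $0\preceq R\preceq I$ and $\operatorname{rank}R\le r$, and take $S=(I-R)^{1/2}M$. The objective is the largest eigenvalue of the correlation matrix of $\Psi$.

The reason to minimize ambiguity is that a small value certifies recovery, whatever the true corruption is.

**Proposition 1.** *Let $(L,S)$ be admissible with $\operatorname{amb}(S)\le K$. Let $M=L_0+S_0$ be any decomposition, and let $W$ be a weighting with $\ell=\operatorname{lev}(L_0W)<1/K$. Then*

$$\|(L-L_0)W\|\le\|S_0W\|+\frac{\|S_0W\|+\sqrt K\|S_0W\|_{2,\infty}}{1-\sqrt{K\ell}}.$$

*Proof.* Let $P$ project onto the row space of $L_0W$. Then $MW(I-P)=S_0W(I-P)$, so

$$\|MW(I-P)\|_{2,\infty}\le\beta:=\|S_0W\|_{2,\infty}+\sqrt\ell\,\|S_0W\|. \tag{4}$$

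By admissibility, the same bound holds for $SW(I-P)$. Hence $\|SW\|\le\sqrt K\|SW\|_{2,\infty}\le\sqrt K(\beta+\sqrt\ell\|SW\|)$. Rearrange and use $L-L_0=S_0-S$. ∎

### The Algorithm

For a diagonal matrix $T$ with entries $t_j\ge0$, define

$$g_j(T)=\min_{x\in\mathbb R^n}\ \|M(e_j-x)\|^2+x^TTx. \tag{5}$$

Let $Z=\{j:t_j=0\}$. Let $M'$ consist of the columns outside $Z$, projected onto $\operatorname{Range}(M_Z)^\perp$, and let $T'$ be the corresponding block of $T$. From the skinny SVD $M'T'^{-1/2}=\sum_i\sigma_iu_iv_i^T$, define

$$\operatorname{Clip}(M,T)=\Big(\sum_i\min\{1,1/\sigma_i\}\,u_iu_i^T\Big)M.$$

Fix a rational $\varepsilon\in(0,1)$, put $\eta=\varepsilon/6$, and let $\gamma\in\{1,\eta\}$. **Round $k$** has three steps.

1. Put $\theta=1/((1+\gamma)k)$. Find a set $Z$ minimizing $\operatorname{rank}(M_Z)-\theta|Z|$.
2. Set $t_j=0$ for $j\in Z$ and $t_j=\|M_j\|^2/\theta$ otherwise. While some $j$ satisfies $(1+\eta)g_j(T)<\theta t_j$, divide that $t_j$ by $1+\eta$.
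3. Set $\hat S=\operatorname{Clip}(M,T/\gamma)$ and $\hat L=M-\hat S$.

**Algorithm 1** receives $M$ and $r$. If $\operatorname{rank}M\le r$, it returns $(M,0)$. Otherwise it runs rounds $k=1,\,1+\eta,\,(1+\eta)^2,\dots$ and returns the first pair with $\operatorname{rank}\hat L\le r$.

For rational $M$, the scales $T$ and the rank tests are computed exactly, in time polynomial in the input length and $1/\varepsilon$. Writing out the final pair takes one SVD. This is the sense in which the algorithm runs in polynomial time.

## Main Results

Our first theorem makes no assumption on the data.

**Theorem 1 (Approximation).** *For every $M$ and $r$, Algorithm 1 with $\gamma=1$ runs in polynomial time and returns an admissible decomposition with*

$$\operatorname{rank}\hat L\le r,\qquad\operatorname{amb}(\hat S)\le(2+\varepsilon)K_r(M).$$

**Theorem 2 (Tightness of Approximation).** *For every $\varepsilon\in(0,1)$ there is a constant $K_0$ such that, given a rational matrix $M$ and an integer $r$, it is NP-hard to distinguish*

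$$K_r(M)\le K_0\qquad\text{from}\qquad K_r(M)>(2-\varepsilon)K_0.$$

Theorem 1 and Proposition 1 give recovery when ambiguity times leverage is below $1/2$. Although the factor 2 is unavoidable in the objective, it can be removed from the recovery condition.

**Theorem 3 (Recovery).** *Let $M=L_0+S_0$, where $\mathcal U_0=\operatorname{Range}(L_0)$ has dimension at most $r$. Suppose that $\operatorname{amb}(\mathcal P_{\mathcal U_0^\perp}S_0)\le K$, where $K\ge1$. Algorithm 1 with $\gamma=\eta$ runs in polynomial time and returns $\hat L$ of rank at most $r$ such that*

$$\|(\hat L-L_0)W\|\le\frac5\varepsilon\Big(\|S_0W\|+\sqrt K\,\|S_0W\|_{2,\infty}\Big) \tag{6}$$

*simultaneously for all weightings $W$ satisfying*

$$K\cdot\operatorname{lev}(L_0W)\le1-\varepsilon. \tag{7}$$

*If a rational bound $K$ is known instead of $r$, the single round $k=K$ has the same guarantee.*

All hypotheses concern the ground truth. Two special cases show the range of the theorem.

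**Corollary 1 (Exact Recovery).** *In Theorem 3, let $\dim\mathcal U_0=r$ and let $S_0$ have $s$ nonzero columns. Suppose that the other columns of $M$ span $\mathcal U_0$ and have leverage at most $\mu r/(n-s)$. If $K\mu r\le(1-\varepsilon)(n-s)$, then $\operatorname{Range}(\hat L)=\mathcal U_0$.*

*Proof.* Let $W$ be the indicator of the clean columns. Then (6) gives $\hat LW=L_0W$, and $\operatorname{rank}\hat L\le r$. ∎

**Corollary 2 (Unknown Noise Levels).** *Let $n\le m$, and let $L_0$ be fixed with rank $r\le m/2$. Let $S_0=GD$, where $G$ has i.i.d. $\mathcal N(0,1/m)$ entries and $D\succeq0$ is any diagonal matrix, possibly depending on $G$. Take $\varepsilon=1/2$ and $\gamma=\eta$. With probability $1-e^{-\Omega(m)}$,*

$$\|(\hat L-L_0)W\|\le84$$

*for every weighting with $DW\preceq I$ and $\operatorname{lev}(L_0W)\le1/18$.*

*Proof.* By standard Gaussian concentration (Davidson and Szarek 2001), with the stated probability $\|G\|\le2.1$ and $\|\mathcal P_{\mathcal U_0^\perp}G_j\|\ge0.7$ for all $j$. Apply Theorem 3 with $K=9$. ∎

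For comparison, an oracle that knows $D\succ0$ can truncate the SVD of $MD^{-1}$ and guarantee weighted error $2\|G\|$. If $\operatorname{lev}(L_0D^{-1})\le1/18$, Corollary 2 matches this guarantee up to a constant. It does so at rank up to a constant multiple of $n$, however widely the noise levels vary.

**Theorem 4 (Tightness of Recovery).** *Let $\mathcal U_0$ have dimension $r\ge1$, and put $L_0=\mathcal P_{\mathcal U_0}M$ and $S_0=M-L_0$. Suppose that $\operatorname{amb}(S_0)\le K$, $K\ge1$, and $\varepsilon<1/2$. Define*

$$\Delta=\inf_W\frac{\sqrt K\,\|S_0W\|_{2,\infty}}{\sigma_r(L_0W)},$$

*where $W$ ranges over the weightings satisfying (7) and $\sigma_r(L_0W)>0$, and $\inf\emptyset=\infty$.*

1. *Algorithm 1 with $\gamma=\eta$ achieves $\operatorname{dist}(\operatorname{Range}(\hat L),\mathcal U_0)\le10\Delta/\varepsilon$.*
2. *If $m\ge n+2r$, there is an $r$-dimensional subspace $\mathcal U_1$ with*
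$$\operatorname{amb}(\mathcal P_{\mathcal U_1^\perp}M)\le\frac K{1-2\varepsilon},\qquad\operatorname{dist}(\mathcal U_1,\mathcal U_0)\ge\sqrt\varepsilon\,\min\{1,\Delta\}.$$

Thus the same data have two explanations with nearly the same ambiguity bound, and any estimator errs by $\Omega(\sqrt\varepsilon\min\{1,\Delta\})$ on one of them. The threshold 1 in (7) is also sharp. If $M$ consists of $r+1$ orthonormal vectors, each repeated $K$ times, then any $r$ of them can be taken as the clean directions, and ambiguity times leverage equals 1.

**Remark 1 (Comparison with Outlier Pursuit).** In the regime of Zhang et al. (2015), where $\lambda^2=1/\log n$, program (1) has a solution $(L^*,S^*)$ with the correct column space and support, $\operatorname{amb}(S^*)\le1/(16\lambda^2)$, and $\operatorname{lev}(L^*)\le\lambda^2/16$. Let $U,V$ hold the singular vectors of $L^*$. By optimality, $\lambda\mathcal P_{\mathcal U_0}\mathcal B(S^*)$ equals $UV^T$ on the outlier columns.

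Each nonzero column of $\mathcal B(S^*)$ therefore has squared norm at least $15/16$ outside $\mathcal U_0$, so we may take $K=1/(15\lambda^2)$. The outlier rows of $V$ have spectral norm at most $1/4$, so the clean columns have leverage at most $\lambda^2/15$. The product is at most $1/225$. Hence Corollary 1 covers that regime.

**Remark 2 (Arbitrary Small Noise).** Suppose that the clean columns in Corollary 1 carry arbitrary noise $E$, with a known bound $\|E\|\le\nu$. Append the rows $(\nu/\sqrt K)I_n$ to $M$, and let $R$ be the original residual from $\mathcal U_0$. Since $R^TR\preceq2K\operatorname{diag}(R^TR)+2\nu^2I$, the new residual has ambiguity at most $2K+1$. If $(2K+1)\mu r\le(1-\varepsilon)(n-s)$, Theorem 3 bounds the error on those columns by $O\big((\nu+\sqrt K\|E\|_{2,\infty})/\varepsilon\big)$.

Finally, the optimum of (3) obeys a universal bound.

**Proposition 2.** *Every $M$ satisfies $K_r(M)\le n/(r+1)$. Equality is attained for some $M$ whenever $r+1$ divides $n$.*

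In particular, every matrix has an admissible decomposition of rank at most $16n/\log n$ with $\|\mathcal B(S)\|\le\sqrt{\log n}/4$.

## Proofs

The upper bounds rest on one fact: a single diagonal matrix, computable from the data, dominates every admissible residual of small ambiguity. We first construct this matrix and deduce Theorems 1 and 3. We then prove the two tightness theorems.

### Decomposition by Clipping

**Lemma 1.** *For a diagonal $T\succeq0$, the matrix $S=\operatorname{Clip}(M,T)$ satisfies*

$$S^TS\preceq M^TM,\qquad S^TS\preceq T,\qquad\|S_j\|^2\ge g_j(T),\qquad\operatorname{rank}(M-S)=n_+(M^TM-T).$$

*Proof.* For $j\in Z$, both $S_j$ and $g_j(T)$ vanish. For $j\notin Z$, minimizing (5) over the unpenalized coordinates in $Z$ leaves a ridge regression on $M'$. Its value is

$$g_j(T)=M_j'^T(I+M'T'^{-1}M'^T)^{-1}M'_j=t_j\sum_i\frac{\sigma_i^2}{1+\sigma_i^2}v_{ij}^2. \tag{8}$$

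The columns of $S$ outside $Z$ form the matrix $\big(\sum_i\min\{\sigma_i,1\}u_iv_i^T\big)T'^{1/2}$. This gives the second and third claims, because $\min\{\sigma^2,1\}\ge\sigma^2/(1+\sigma^2)$. The first holds because $S$ is a contraction applied to $M$.

The range of $M-S$ is spanned by $\operatorname{Range}(M_Z)$ and the vectors $u_i$ with $\sigma_i>1$. The invertible substitution $y=x_Z+M_Z^\dagger M_{Z^c}x_{Z^c}$, $z=x_{Z^c}$ gives

$$x^T(M^TM-T)x=\|M_Zy\|^2+\|M'z\|^2-z^TT'z.$$

By Sylvester's law of inertia, $n_+(M^TM-T)=\operatorname{rank}M_Z+\#\{i:\sigma_i>1\}$, which is the dimension of that range. ∎

### Certification by Scaling

**Lemma 2.** *Steps 1 and 2 of round $k$ take time polynomial in the input length, $k$, and $1/\eta$. Their output satisfies:*

*(a) $\theta t_j\le(1+\eta)g_j(T)$ for all $j$.*

*(b) $t_j\ge\gamma k\|S_j\|^2$ for all $j$ and every admissible $(L,S)$ with $\operatorname{amb}(S)\le k$.*

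*Proof.* Part (a) is the stopping rule. For (b), fix such an $S=CM$.

*Columns in $Z$.* Let $J=\{j\in Z:S_j\ne0\}$. The map $C$ vanishes on $\operatorname{Range}(M_{Z\setminus J})$. Together with the minimality of $Z$, this gives

$$\operatorname{rank}S_J\le\operatorname{rank}M_Z-\operatorname{rank}M_{Z\setminus J}\le\theta|J|.$$

On the other hand, $|J|=\|\mathcal B(S_J)\|_F^2\le k\operatorname{rank}S_J$. Since $k\theta<1$, the set $J$ is empty.

*Columns outside $Z$.* Property (b) holds initially, since $\|S_j\|\le\|M_j\|$. Suppose that it holds before an update. Then $T\succeq\gamma S^TS$ by (2). Using admissibility in (5), we get

$$g_j(T)\ge\min_y\big(\|S_j-y\|^2+\gamma\|y\|^2\big)=\frac\gamma{1+\gamma}\|S_j\|^2.$$

If $j$ is updated, its new scale is $t_j/(1+\eta)>g_j(T)/\theta\ge\gamma k\|S_j\|^2$. Thus (b) is preserved.

*Running time.* Step 1 minimizes a submodular function, which takes polynomial time (Grötschel, Lovász, and Schrijver 1981). The minimality of $Z$ also gives

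$$\operatorname{rank}M'_J\ge\theta|J|\qquad(J\subseteq Z^c). \tag{9}$$

Consider the potential

$$\Phi(T)=\log\det(I+M'T'^{-1}M'^T)+\theta\sum_{j\notin Z}\log t_j.$$

By (8) and the matrix determinant lemma, an update changes $\Phi$ by

$$\log\Big(1+\eta\frac{g_j(T)}{t_j}\Big)-\theta\log(1+\eta)\le\theta\Big(\frac\eta{1+\eta}-\log(1+\eta)\Big)\le-\frac{\theta\eta^2}8.$$

Edmonds (1970) proved that a nonnegative vector $x$ is a convex combination of indicators of independent sets of a matroid if $\sum_{j\in J}x_j\le\operatorname{rank}J$ for all $J$. By (9), this applies to the constant vector $\theta$ and the columns of $M'$. For each independent set $J$, expansion in principal minors gives

$$\log\det(I+M'T'^{-1}M'^T)\ge\log\det(M_J'^TM'_J)-\sum_{j\in J}\log t_j.$$

Averaging shows that $\Phi(T)\ge\min_J\log\det(M_J'^TM'_J)$, where $J$ ranges over independent sets. These determinants are positive rationals of polynomial bit length, so $\Phi$ is bounded below by minus a polynomial. Initially $\Phi\le n\log2+\theta\sum_{j\notin Z}\log t_j$, by Hadamard's inequality. Hence there are polynomially many updates, and all scales keep polynomial bit length. ∎

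**Lemma 3.** *If $k\ge K_r(M)$, then round $k$ gives $\operatorname{rank}\hat L\le r$.*

*Proof.* Let $(L,S)$ attain (3). By Lemma 2(b), $T/\gamma\succeq S^TS$. For $x\in\ker L$ we have $Mx=Sx$, so $M^TM-T/\gamma$ is negative semidefinite on a subspace of codimension at most $r$. Apply Lemma 1. ∎

If $\operatorname{rank}M>r$, then $1\le K_r(M)\le n$. Algorithm 1 therefore stops after $O(1+\eta^{-1}\log n)$ rounds, with

$$k\le(1+\eta)K_r(M). \tag{10}$$

By Lemma 1, each rank test only requires the inertia of a rational matrix. This proves the running time claims.

### Proofs of Approximation and Recovery

Both theorems are immediate when the algorithm returns $(M,0)$, so we exclude that case.

*Proof of Theorem 1.* With $\gamma=1$, Lemmas 1 and 2(a) give

$$\hat S^T\hat S\preceq T\preceq2k(1+\eta)\operatorname{diag}(\hat S^T\hat S).$$

By (10), $\operatorname{amb}(\hat S)\le2(1+\eta)^2K_r(M)\le(2+\varepsilon)K_r(M)$. ∎

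*Proof of Theorem 3.* The residual $\mathcal P_{\mathcal U_0^\perp}M=\mathcal P_{\mathcal U_0^\perp}S_0$ shows that $K_r(M)\le K$. In either version of the algorithm, we thus have $\operatorname{rank}\hat L\le r$ and $k\le(1+\eta)K$. Consequently,

$$\frac\theta{1+\eta}\ge\frac1{(1+\eta)^3K}\ge\frac{1-\varepsilon/2}K.$$

Fix $W$ satisfying (7), with entries $w_j$, and define $\ell$, $P$, and $\beta$ as in Proposition 1. Let $\tau=\max_jt_jw_j^2$. If $\tau>0$, choose $j$ attaining it and substitute $x=WPe_j/w_j$ in (5). By Lemma 2(a) and (4),

$$\frac{\theta\tau}{1+\eta}\le w_j^2g_j(T)\le\|MW(I-P)e_j\|^2+\tau\|Pe_j\|^2\le\beta^2+\tau\ell.$$

Since $\ell\le(1-\varepsilon)/K$, we obtain $\tau\le2K\beta^2/\varepsilon$. This also holds if $\tau=0$. Lemma 1 now gives

$$\|\hat SW\|^2\le\tau/\gamma\le12K\beta^2/\varepsilon^2.$$

Finally, $\sqrt K\beta\le\sqrt K\|S_0W\|_{2,\infty}+\|S_0W\|$ and $\hat L-L_0=S_0-\hat S$. This proves (6). ∎

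### Tightness of the Approximation Bound

We reduce from Smooth Label Cover (Khot 2002), in the following form.

**Fact.** *For every $\kappa>0$ there are constants $q,d,d'$ for which the following problem is NP-hard. The input is a bipartite graph on $A\cup V$, with degree $d$ on $A$ and degree $d'$ on $V$. Each vertex has at most $q$ labels. Each edge $av$ has a map $\pi_{av}$ from the labels of $a$ to those of $v$, and is satisfied if the chosen labels respect this map. Two distinct labels of $a$ have the same image on at most $\kappa d$ of its edges. The task is to distinguish YES instances, where some labeling satisfies every edge, from NO instances, where every labeling satisfies at most a fraction $\kappa$.*

We recall the construction. Start from gap 3SAT with five occurrences per variable (Feige 1998). A vertex of $A$ is a tuple of $Ju$ clauses, labeled by a satisfying assignment for each clause. Its neighbors are obtained by replacing $u$ of the clauses by one of their variables. Two distinct labels collide with probability at most $1/J$, and the soundness is $2^{-\Omega(u)}$ by parallel repetition (Raz 1998).

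Put $s=|A|$. A *pattern* is a pair $p=(a,x)$, where $x$ is a label of $a$. Let $\Pi$ be the set of patterns. The *agreement* of $p$ with a labeling $\psi$ of $V$ is the fraction of neighbors $v$ of $a$ with $\pi_{av}(x)=\psi(v)$. In a YES instance, some $\psi$ has agreement 1 with $s$ patterns.

**Lemma 4.** *Let $\zeta\in(0,1)$, $B=\lceil4/\zeta\rceil$, and $\kappa=B^{-2}$. In a NO instance, any $s$ distinct patterns have average agreement at most $\zeta$ with any $\psi$.*

*Proof.* Call a pattern heavy if its agreement exceeds $\zeta/2$. If one vertex had $B$ heavy patterns, their agreement sets would cover a fraction greater than $B\zeta/2-B^2\kappa/2>1$ of its neighbors. So each vertex has fewer than $B$.

By soundness, the largest agreements at the vertices of $A$ sum to at most $\kappa s$. All heavy patterns together therefore contribute at most $B\kappa s\le\zeta s/4$. The other selected patterns contribute at most $\zeta s/2$. ∎

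**Construction.** Fix $c\in(1,2)$. Choose a rational $\delta>0$ so small that $c_1=c/(1-c\delta^2)$ lies in $(c,2)$. Choose an integer $h\ge1$ and $\zeta>0$ such that

$$\omega:=\frac{c_1}{4-c_1}+6\sqrt\zeta+2^{1-h}<1. \tag{11}$$

This is possible exactly because $c_1<2$. Take a Smooth Label Cover instance with $\kappa$ as in Lemma 4, and number the labels of each $v\in V$ within $\{1,\dots,q\}$. Let $N$ be a large constant multiple of $d$, and put $K=2N\delta^2$.

A *bundle* with head $u$ and tails $y^1,\dots,y^N$ consists of the $2N$ columns $\delta u\pm y^l$. We define *gadgets*, each with $q$ output vectors, recursively.

- A gadget of depth 0 has one new unit coordinate vector $z$, called its *anchor*. All its outputs equal $z$.
- A gadget of depth $i+1$ contains $N$ gadgets of depth $i$ on disjoint coordinates. It has a new anchor $z$ and $q$ *long vectors* $u_1,\dots,u_q$, each equal to $\Lambda$ times a new unit coordinate vector. For each $b$, it has a bundle whose head is $u_b$ and whose tails are the $b$th outputs of the $N$ subgadgets. Its outputs are $y_b=(z+u_b)/2$.

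Give each $v\in V$ its own $N/d$ gadgets of depth $h$. For each pattern $p=(a,x)$, add a new unit coordinate vector $f_p$ and a bundle with head $f_p$. Its tails are the outputs numbered $\pi_{av}(x)$ of these gadgets, over all $d$ neighbors $v$ of $a$.

Let $M$ consist of all the bundles. Let $r_0$ be the number of long vectors, and set

$$r=r_0+|\Pi|-s.$$

Let $\Lambda$ be the least integer with $\Lambda\ge N$ and $8r_0/\Lambda^2<1-\omega$. Each gadget has constant size, so the reduction takes polynomial time.

**Lemma 5.** *In a YES instance, $K_r(M)\le K_0:=(1+N^{-2})(K+2qd')$.*

*Proof.* Take $\psi$ and $s$ patterns that agree with it completely. Define a linear map $C_0$ as follows. It fixes every anchor. In each gadget or subgadget belonging to $v$, it sends $u_{\psi(v)}$ to the anchor and the other long vectors to zero. It fixes $f_p$ for the selected patterns and sends the other $f_p$ to zero.

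Then $C_0^2=C_0$, the kernel $\mathcal U$ of $C_0$ has dimension $r$, and $\|C_0\|^2\le1+\Lambda^{-2}$. Every output is mapped to its anchor or to half of it, and the output numbered $\psi(v)$ is mapped to the full anchor.

Consider the contribution of a pair $\delta u\pm y$ to $\mathcal B(C_0M)\mathcal B(C_0M)^T$. Let $z$ be the anchor of the gadget with output $y$. If $C_0u=0$, the contribution is $2zz^T$. Otherwise $z'=C_0u$ is a unit coordinate vector orthogonal to $C_0y=z$, and the contribution is

$$2(\delta^2z'z'^T+zz^T)/(1+\delta^2).$$

The total is therefore diagonal. Each coordinate vector is the image of at most one head and serves as the tail anchor in at most $qd'$ pairs. Hence $\operatorname{amb}(C_0M)\le K+2qd'$.

Let $S=\mathcal P_{\mathcal U^\perp}M$. The identities $\mathcal P_{\mathcal U^\perp}=\mathcal P_{\mathcal U^\perp}C_0$ and $C_0=C_0\mathcal P_{\mathcal U^\perp}$ give

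$$\|Sx\|\le\|C_0Mx\|\le\|C_0\|\,\|Sx\|\qquad\text{for all }x.$$

By (2), $\operatorname{amb}(S)\le\|C_0\|^2\operatorname{amb}(C_0M)\le K_0$. ∎

For the converse, fix an admissible pair with $S=CM$, $\|C\|\le1$, and $\operatorname{amb}(S)\le cK$. For the bundle with head $u$, write $\xi(u)=N^{-1}\sum_l\|Cy^l\|^2$.

**Lemma 6.** *For any real coefficients $a_u$ indexed by the heads,*

$$\Big\|\sum_ua_uCu\Big\|^2\le c_1\sum_ua_u^2\,\xi(u).$$

*Proof.* Apply (2) to the vector that equals $a_u/(2N\delta)$ on the columns of the bundle with head $u$. The tails cancel on the left, and the parallelogram law on the right gives

$$\Big\|\sum_ua_uCu\Big\|^2\le c\sum_ua_u^2\big(\delta^2\|Cu\|^2+\xi(u)\big).$$

For a single head, this yields $\|Cu\|^2\le c_1\xi(u)$. Substitute this bound and use $c(1+\delta^2c_1)=c_1$. ∎

The next lemma says that a gadget cannot keep many outputs long at once.

**Lemma 7.** *Every output satisfies $\|Cy_b\|\le2$, and every long vector satisfies $\|Cu_b\|^2\le8$. For a gadget of depth $i$ and any probability vector $\alpha\in\mathbb R^q$,*

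$$\sum_b\alpha_b\|Cy_b\|^2\le X_i:=\frac{1+6\|\alpha\|}{4-c_1}+2^{-i}.$$

*Proof.* The claims hold at depth 0 because $\|Cz\|\le1$. Assume them at depth $i$, and consider a gadget of depth $i+1$. Then $\xi(u_b)\le4$. Lemma 6 gives $\|Cu_b\|^2\le8$, so $\|Cy_b\|\le(1+\sqrt8)/2<2$. It also gives

$$\Big\|\sum_b\alpha_bCu_b\Big\|\le3\|\alpha\|,\qquad\sum_b\alpha_b\|Cu_b\|^2\le c_1\sum_b\alpha_b\xi(u_b)\le c_1X_i.$$

Expanding the squares, we get

$$4\sum_b\alpha_b\|Cy_b\|^2=\|Cz\|^2+2\Big\langle Cz,\sum_b\alpha_bCu_b\Big\rangle+\sum_b\alpha_b\|Cu_b\|^2\le1+6\|\alpha\|+c_1X_i.$$

The right side is at most $4X_{i+1}$ because $c_1<2$. ∎

*Proof of Theorem 2.* Consider a NO instance and any $s$ distinct patterns. Choose one of them, $p=(a,x)$, uniformly at random, and then a uniform neighbor $v$ of $a$. Let $\alpha^v$ be the conditional distribution of $\pi_{av}(x)$ given $v$. Apply Lemma 4 to the labeling that gives each $v$ its most likely label. This yields

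$$\mathbb E\|\alpha^v\|^2\le\mathbb E\max_b\alpha^v_b\le\zeta.$$

By Lemma 7 and (11),

$$c_1\,\mathbb E\,\xi(f_p)\le c_1\Big(\frac{1+6\sqrt\zeta}{4-c_1}+2^{-h}\Big)\le\omega.$$

Since the $s$ patterns were arbitrary, fewer than $s$ patterns have $c_1\xi(f_p)>\omega$.

Let $\mathcal E_1$ be the span of the vectors $f_p$ of the remaining patterns, and let $\mathcal E_2$ be the span of the long vectors. These spaces are orthogonal, and their dimensions sum to at least $r+1$. The squared norm of $C$ is at most $\omega$ on $\mathcal E_1$, by Lemma 6. It is at most $8r_0/\Lambda^2<1-\omega$ on $\mathcal E_2$, by Lemma 7. By Cauchy–Schwarz, $\|Cx\|<\|x\|$ for every nonzero $x\in\mathcal E_1\oplus\mathcal E_2$.

Thus $I-C$ is injective on $\mathcal E_1\oplus\mathcal E_2$. Every head lies in $\operatorname{Range}(M)$, so $L=(I-C)M$ has rank greater than $r$. This proves that $K_r(M)>cK$ in a NO instance.

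Finally, $cK/K_0\to c$ as $N\to\infty$. Choose $c>2-\varepsilon$ and then a sufficiently large constant $N$, and apply Lemma 5. ∎

### Tightness of the Recovery Bound

*Proof of Theorem 4.* For part 1, we may assume that $\Delta<\infty$, so that $\operatorname{Range}(L_0)=\mathcal U_0$. For each $W$ in the definition of $\Delta$,

$$\operatorname{dist}(\operatorname{Range}(\hat L),\mathcal U_0)\,\sigma_r(L_0W)\le\|(\hat L-L_0)W\|.$$

Apply (6) and $\|S_0W\|\le\sqrt K\|S_0W\|_{2,\infty}$.

For part 2, put $K_1=K/(1-2\varepsilon)$. For a diagonal $T\succ0$, let $Q=(I+L_0T^{-1}L_0^T)^{-1}$, regarded as an operator on $\mathcal U_0$. Then $0\preceq Q\preceq I$ and $L_0^TQL_0\preceq T$. Fix $\rho>0$. Brouwer's theorem, applied on the box $\rho\le t_j\le\rho+K_1\|M_j\|^2$, gives a solution of

$$T=\rho I+(K_1-K)\operatorname{diag}(S_0^TS_0)+K_1\operatorname{diag}(L_0^TQL_0). \tag{12}$$

The matrix $\Psi=S_0^TS_0+L_0^TQL_0$ then satisfies

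$$\Psi\preceq K\operatorname{diag}(S_0^TS_0)+T=\rho I+K_1\operatorname{diag}(\Psi). \tag{13}$$

We claim that $\|Q\|\ge\varepsilon\min\{1,\Delta^2\}$. Suppose that $\|Q\|\le\varepsilon$, and put $W=T^{-1/2}$. On $\mathcal U_0$,

$$L_0W^2L_0^T=Q^{-1}-I\succeq(1-\varepsilon)Q^{-1}.$$

Hence $\sigma_r(L_0W)^2\ge(1-\varepsilon)/\|Q\|$. Together with (12), the same inequality gives

$$\operatorname{lev}(L_0W)\le\max_j\frac{[L_0^TQL_0]_{jj}}{(1-\varepsilon)t_j}\le\frac1{(1-\varepsilon)K_1}\le\frac{1-\varepsilon}K.$$

So $W$ satisfies (7). Equation (12) also gives $\|S_0W\|_{2,\infty}^2\le1/(K_1-K)\le1/(2\varepsilon K)$. Therefore $\Delta^2\le\|Q\|/(2\varepsilon(1-\varepsilon))\le\|Q\|/\varepsilon$, which proves the claim.

Let $\rho\to0$ along a sequence on which $Q$ converges. The limit satisfies the claim and, by (13), $\Psi\preceq K_1\operatorname{diag}(\Psi)$.

Since $m\ge n+2r$, there is an isometry $F$ from $\mathcal U_0$ into $(\mathcal U_0+\operatorname{Range}(M))^\perp$. Let $\mathcal U_1$ be the image of $\mathcal U_0$ under the isometry $(I-Q)^{1/2}+FQ^{1/2}$. Then $\operatorname{dist}(\mathcal U_1,\mathcal U_0)=\|Q\|^{1/2}$. The Gram matrix of $\mathcal P_{\mathcal U_1^\perp}M$ is $M^TM-L_0^T(I-Q)L_0=\Psi$, so its ambiguity is at most $K_1$. ∎

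### Proof of the Universal Bound

*Proof of Proposition 2.* Put $K=n/(r+1)$ and fix $\rho>0$. The matrix $S=\operatorname{Clip}(M,T)$ depends continuously on $T\succ0$, and $\|S_j\|\le\|M_j\|$. Brouwer's theorem therefore gives a solution of $T=\rho I+K\operatorname{diag}(S^TS)$. The singular values of $MT^{-1/2}$ satisfy

$$\sum_i\min\{\sigma_i^2,1\}=\sum_j\|S_j\|^2/t_j<n/K=r+1.$$

By Lemma 1, $(M-S,S)$ is admissible, $\operatorname{rank}(M-S)\le r$, and $S^TS\preceq\rho I+K\operatorname{diag}(S^TS)$. A limit point as $\rho\to0$ proves the bound.

For equality, take $r+1$ orthonormal vectors, each repeated $K$ times. Any feasible $S=CM$ is nonzero, so it has $K$ identical nonzero columns. Thus $\operatorname{amb}(S)\ge K$. ∎

## Conclusion

The ambiguity condition of Zhang et al. (2015) can be optimized directly. At any prescribed rank, its minimum can be approximated within $2+\varepsilon$, and no factor below 2 is possible unless P = NP. The same scales give subspace recovery with no clean samples and no knowledge of the noise levels, up to the threshold at which the subspace ceases to be identifiable.

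These guarantees concern Algorithm 1 rather than program (1). We have not optimized its running time or tested it experimentally. The lower bound in Theorem 4 applies when only an ambiguity bound is assumed, and stronger assumptions on the noise may permit smaller errors.
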